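# Adaptive second-order methods with unreliable Hessian information: sharp evaluation complexity and applications to finite-sum minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex minimization when each Hessian estimate has the prescribed accuracy only with probability $p$ and is arbitrary otherwise. Bellavia, Gurioli and Morini obtained the optimal $O(\epsilon^{-3/2})$ evaluation bound with a failure probability of order $\epsilon^{3/2}$. We give an adaptive method that attains the same bound with a *success* probability of $\epsilon^{c}$, for any fixed $c$, and we prove that this polynomial threshold is sharp. More generally, we determine up to absolute constants the number of function and gradient evaluations needed, in terms of $p$, the accuracy and the number of estimates drawn. For accuracy of order $\sqrt\epsilon$, the price of unreliability is the factor $(\log(1/p)/\log\log(1/p))^{1/6}$. We apply the method to finite sums in which most sampled Hessians are corrupted.

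## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$
where $f$ is possibly nonconvex, has an $L$-Lipschitz Hessian, and satisfies $f(x_0)-\inf f\le\Delta$. Cubic regularization [19] and its adaptive version ARC [8] find an *$\epsilon$-critical point*, that is, a point with $\|\nabla f(x)\|\le\epsilon$, in $O(T)$ evaluations, where
$$T=\Delta\sqrt L\,\epsilon^{-3/2}.$$
This order is optimal even with exact derivatives [7].

Bellavia, Gurioli and Morini [5, Theorem 4.2] proved that the order $\epsilon^{-3/2}$ survives with bounded inexact Hessians whose error, at iterations with a short step, is proportional to the gradient norm. Their theorem needs every estimate to have the accuracy requested. For random estimates they take a failure probability of order $\epsilon^{3/2}$, and they leave open what happens when the requirement is violated. Stochastic analyses of ARC [4, 9, 21] allow violations, provided that the success probability exceeds $1/2$.

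Here we treat every success probability $p\in(0,1]$ and every accuracy $\delta>0$. Let $\omega=\delta/\sqrt{L\epsilon}$ and
$$\ell_*=\min\{\ell\ge1:\ \ell^2p^{1/\ell^6}\ge\omega\}. \tag{1.2}$$
Our main result (Theorem 5.5) states that, if $N_H$ estimates may be drawn, the optimal number of function and gradient evaluations is
$$\Theta\Big(T\Big(\ell_*+\sqrt{T/(pN_H)}\Big)\Big), \tag{1.3}$$
provided that $T\ge\ell_*^2$ and that $pN_H$ exceeds an absolute constant. When $N_H$ is large enough, this has two consequences.

- Let $\delta$ be of order $\epsilon$, the level eventually required in [5], or merely of order $\epsilon^\vartheta$ with $\vartheta>1/2$. Then $O(\epsilon^{-3/2})$ evaluations suffice if and only if $1/p$ is bounded by a polynomial in $1/\epsilon$.
- If $\delta=\sqrt{L\epsilon}$ and $p$ is small, the complexity is $\Theta\big(T(\log(1/p)/\log\log(1/p))^{1/6}\big)$.

For $p=1$ and $\omega\le1$, (1.3) reduces to the known trade-off between gradients and exact Hessians [1, 10, 25]. The contribution is the dependence on $p$ and its interaction with $\delta$.

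Section 2 fixes the setting, and Section 3 describes the algorithm. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 treats finite sums. Section 7 compares the results with earlier work and gives the origin of the techniques.

**Notations.** We use $\|\cdot\|$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For symmetric $A$, $\operatorname{rk}_t(A)$ is the number of eigenvalues of modulus larger than $t$. Weyl's inequality gives, for symmetric $A$ and $E$,
$$\operatorname{rk}_{t+\|E\|}(A+E)\le \operatorname{rk}_t(A). \tag{1.4}$$
We use three standard Gaussian facts [24]:

- **(G1)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **(G2)** $\Pr(\chi^2_d\le t^2d)\le(\sqrt e\,t)^d$ for $0<t\le1$, by the Chernoff bound.
- **(G3)** An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$.

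## 2. The unreliable Hessian framework

**Assumption 2.1.** The function $f$ is twice continuously differentiable, $f(x_0)-\inf f\le\Delta$, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y$.

An *evaluation* at $x$ returns $f(x)$ and $\nabla f(x)$. As in ARC, Hessian information is requested only at evaluated points. Several *estimates* may be drawn at the same point.

**Assumption 2.2.** An estimate drawn at $x$ is a symmetric matrix $B$ such that, conditionally on the past, $\|B-\nabla^2f(x)\|\le\delta$ with probability at least $p$.

Inaccurate estimates may be unbounded and adversarial, and the algorithm is not told which estimates are accurate. Our method draws lists of $m$ matrices and uses only the following property.

**Assumption 2.3.** Conditionally on the past, a list of symmetric matrices $B_1,\dots,B_m$ drawn at $x$ contains a matrix within $\delta$ of $\nabla^2f(x)$ with probability at least $0.9$.

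Assumption 2.2 implies Assumption 2.3 for $m=\lceil3/p\rceil$, because $(1-p)^m\le e^{-3}$.

## 3. Selection and repair of the inexact Hessian

We do not try to identify an accurate member of the list. We select a member that is accurate apart from an error of small rank, and we remove that error only when it spoils a step.

Let $H=\nabla^2f(\bar x)$ for an evaluated point $\bar x$, and let $M$ be the current guess of $L$. The *product of $H$ and $v\neq0$ with tolerance $\eta$* is the vector
$$\frac{\nabla f(\bar x+hv)-\nabla f(\bar x)}{h},\qquad h=\frac{2\eta}{M\|v\|^2}.$$
It costs one evaluation, and it is within $\eta$ of $Hv$ if $M\ge L$.

> **Algorithm 3.1: Selection.**
>
> **Step 0: Initialization.** The list $B_1,\dots,B_m$, an integer $q\ge1$ and $C>0$ are given. If $m=1$ or $q>n$, return $B_1$.
>
> **Step 1: Probing.** Draw an independent standard Gaussian $G\in\mathbb R^{n\times q}$. Let $Y$ collect the products of $H$ and the columns of $G$, with tolerance $C/\sqrt q$.
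>
> **Step 2: Comparison.** For $i\ne j$, let the columns of $U_{ij}=U_{ji}\in\mathbb R^{n\times q}$ be orthonormal eigenvectors of $B_i-B_j$ for its $q$ eigenvalues of largest modulus. Return a matrix $B_i$ that minimizes
> $$\operatorname{score}(i)=\max_{j\ne i}\|U_{ij}^T(B_iG-Y)\|_F .$$

**Lemma 3.1.** *Let $M\ge L$ and $\gamma=(8m)^{1/q^2}$, and suppose that some member of the list is within $C$ of $H$. With probability at least $3/4$, the output $B$ of Algorithm 3.1 satisfies $\operatorname{rk}_{11\gamma^2C}(H-B)\le q-1$.*

*Proof.* The cases $m=1$ and $q>n$ are immediate. Otherwise fix, before $G$ is drawn, an index $*$ with $\|B_*-H\|\le C$.

For $j\ne *$, the map $G\mapsto\|U_{*j}^T(B_*-H)G\|_F$ is $C$-Lipschitz and has mean at most $qC$. Apply (G1) with $t=\sqrt{2\log(8m)}=q\sqrt{2\log\gamma}\le q\gamma$, and take a union bound. Since $\|Y-HG\|_F\le C$, with probability at least $7/8$ we have
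$$\operatorname{score}(*)\le(q+q\gamma+1)C\le3q\gamma C .$$
Each $\|U_{*j}^TG\|_F^2$ has law $\chi^2_{q^2}$. By (G2), with probability at least $1-m\gamma^{-q^2}=7/8$,
$$\|U_{*j}^TG\|_F\ge q/(\sqrt e\,\gamma)\qquad\text{for all }j\ne *.$$

Suppose that both events hold. If $B_*$ is returned, there is nothing to prove. Otherwise let $B_i$ be the output, and let $\sigma$ be the $q$th largest modulus of an eigenvalue of $B_i-B_*$. Then
$$\frac{\sigma q}{\sqrt e\,\gamma}\le\|U_{*i}^T(B_i-B_*)G\|_F\le\operatorname{score}(i)+\operatorname{score}(*)\le6q\gamma C .$$
Hence $\sigma\le10\gamma^2C$, and (1.4) gives the claim. ∎

The exceptional eigenvalues of $H-B$ may be arbitrarily large. The next procedure eliminates one of them with three evaluations. Write
$$\mathcal S(r,v)=rv^T+vr^T-(v^Tr)vv^T ,$$
and note that $\|\mathcal S(r,v)\|\le2\|r\|$ for unit $v$.

> **Algorithm 3.2: Repair.**
>
> **Step 0: Initialization.** A symmetric $B$, a vector $d\ne0$ and $\eta>0$ are given. Set $v_1=d/\|d\|$ and $P_0=I$.
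>
> **Step 1: Lanczos steps.** For $i=1,2,3$, let $y_i$ be the product of $H$ and $v_i$ with tolerance $\eta$, and set
> $$r_i=P_{i-1}(y_i-Bv_i),\qquad P_i=P_{i-1}-v_iv_i^T .$$
> If $i=3$ or $P_ir_i=0$, leave the loop. Otherwise set $v_{i+1}=P_ir_i/\|P_ir_i\|$.
>
> **Step 2: Update.** Return $B^+=B+\sum_i\mathcal S(r_i,v_i)$.

**Lemma 3.2.** *Let $M\ge L$, $t\ge0$ and $\|(H-B)d\|>(t+12\eta)\|d\|$. Then*
$$\operatorname{rk}_{t+12\eta}(H-B^+)\le\operatorname{rk}_t(H-B)-1 .$$

*Proof.* The $v_i$ are orthonormal. Put
$$e_i=P_{i-1}(y_i-Hv_i),\qquad E=\sum_i\mathcal S(e_i,v_i),\qquad R=H-B+E ,$$
so that $\|E\|\le6\eta$. The vector $P_{i-1}\mathcal S(e_j,v_j)v_i$ equals $e_i$ if $j=i$ and vanishes otherwise. Therefore $r_i=P_{i-1}Rv_i$, and
$$\mathcal S(r_i,v_i)=P_{i-1}RP_{i-1}-P_iRP_i .$$
Let $V$ be the span of the $v_i$ and $P$ the projector onto $V^\perp$. Summing over $i$ gives $H-B^+=PRP-E$. By construction, $V$ contains $d$, $Rd$ and $R^2d$.

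Let $t'=t+6\eta$. Since $\|Rd\|>t'\|d\|$, the compression of $R$ to $\operatorname{span}(d,Rd)$ has norm larger than $t'$. So there is a unit vector $u$ with $u,Ru\in V$ and $|u^TRu|>t'$. Assume that $u^TRu>t'$, the other case being symmetric.

Let $\mathcal E\subset V^\perp$ be spanned by the eigenvectors of $PRP$ with eigenvalue above $t'$. The form $R-t'I$ is positive definite on $\mathcal E$ and positive at $u$. The cross terms vanish because $u,Ru\in V$. Hence $R$ has at least $\dim\mathcal E+1$ eigenvalues above $t'$. By interlacing, $R$ has at least as many eigenvalues below $-t'$ as $PRP$. Using (1.4) twice,
$$\operatorname{rk}_{t+12\eta}(H-B^+)\le\operatorname{rk}_{t'}(PRP)\le\operatorname{rk}_{t'}(R)-1\le\operatorname{rk}_t(H-B)-1 .\qquad∎$$

Selection and repair together cost $O(q)$ evaluations. To absorb this cost, we split a step of the usual ARC length $\sqrt{\epsilon/M}$ into $\ell$ short steps with inertia. These tolerate a Hessian error $\ell^2$ times larger, so one list serves for a number of steps of order $q=\ell^3$.

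> **Algorithm 3.3: Adaptive method with unreliable Hessians.**
>
> **Step 0: Initialization.** The point $x_0$, the numbers $\epsilon,M_0>0$, the list size $m$ and an even $\ell\ge2$ are given. Set $q=\ell^3$, $\gamma=(8m)^{1/q^2}$, $M=M_0$ and $k=0$.
>
> **Step 1: Hessian approximation.** Set
> $$r=\sqrt{\epsilon/M},\quad\rho=r/\ell,\quad\lambda=\ell^2\sqrt{M\epsilon},\quad C=\frac{\lambda}{88\gamma^2},\quad\eta=\frac{\lambda}{96q}.$$
> Evaluate at $x_k$, draw a list there, and obtain $B$ from Algorithm 3.1. All products in this iteration use $\bar x=x_k$. Set $x=x_k$.
>
> **Step 2: Step computation.** Perform $\ell^2/4$ *cycles*. A cycle sets $a=0$, repeats (a)–(c) until $\ell$ steps have been accepted, and ends with (d).
>
> (a) Evaluate $g_0=\nabla f(x+a/2)$. Find $s$ and $\mu\ge0$ such that, with $d=(s-a)/2$,
> $$\|s\|\le\rho,\quad\mu(\rho-\|s\|)=0,\quad\|g_0+Bd+2\lambda d+\mu s\|\le\tfrac\lambda2\|d\|. \tag{3.1}$$
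>
> (b) Evaluate $g=\nabla f(x+s/2)$. If
> $$\|g-g_0-Bd\|\le\tfrac\lambda2\|d\|, \tag{3.2}$$
> accept the step: replace $x$ by $x+s$ and $a$ by $a^+=a-(g+\mu s)/\lambda$.
>
> (c) Otherwise reject the step. If this is the $q$th rejection of iteration $k$, declare the iteration unsuccessful and go to Step 4. If not, replace $B$ by the output of Algorithm 3.2.
>
> (d) Let $\bar w$ be the mean of the midpoints of the $\ell$ accepted steps. If $\|\nabla f(\bar w)\|\le\epsilon$, terminate with $\bar w$.
>
> **Step 3: Acceptance.** The iteration is successful if $f(x)\le f(x_k)-\ell^2\epsilon r/12$, and unsuccessful otherwise.
>
> **Step 4: Update.** Set $x_{k+1}=x$ after a successful iteration and $x_{k+1}=x_k$ otherwise. If more unsuccessful than successful iterations have used the current $M$, double $M$. Increase $k$ and go to Step 1.

Conditions (3.1) can always be met. They hold with zero residual at any KKT point of the trust-region problem
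$$\min_{\|s\|\le\rho}\ g_0^Ts+\tfrac14(s-a)^TB(s-a)+\tfrac\lambda2\|s-a\|^2 .$$
The algorithm does not need $L$, $\Delta$ or $\delta$ as input. An iteration draws one list, and its number of evaluations is at most
$$1+q+2(q/4+q)+3q+\ell^2/4+1\le7\ell^3 . \tag{3.3}$$

## 4. Complexity analysis

The first lemma holds whatever the matrices $B$ are.

**Lemma 4.1.** *Let Assumption 2.1 hold and $M\ge L$. Then $\|a\|\le3\rho$ throughout a cycle, and a completed cycle with $\|\nabla f(\bar w)\|>\epsilon$ decreases $f$ by at least $\epsilon r/3$.*

*Proof.* At an accepted step, (3.1) and (3.2) give
$$\|a^+-s\|=\|g+\mu s+2\lambda d\|/\lambda\le\|d\|=\|s-a\|/2 .$$
The bound on $\|a\|$ follows by induction. For $\|u\|\le\rho$ we have $\mu s^T(s-u)\ge0$, and so
$$\begin{aligned}
g^T(s-u)&\le\lambda(a-a^+)^T(s-u)\\
&=\tfrac\lambda2\big(\|a-u\|^2-\|a^+-u\|^2-\|a-s\|^2+\|a^+-s\|^2\big)\\
&\le\tfrac\lambda2\big(\|a-u\|^2-\|a^+-u\|^2\big).
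\end{aligned}$$
Let $s_j$, $w_j$ and $g_j=\nabla f(w_j)$ be the accepted steps, their midpoints and the gradients there. Let $\bar g$ be the mean of the $g_j$. We sum the inequality, recall that $a=0$ initially, and choose $u$ with $\bar g^Tu=-\rho\|\bar g\|$. This yields
$$\sum_jg_j^Ts_j\le-r\|\bar g\|+\lambda\rho^2/2=-r\|\bar g\|+\epsilon r/2 .$$
By Taylor expansion about $w_j$, step $j$ changes $f$ by at most $g_j^Ts_j+L\rho^3/24$. Moreover, $\ell L\rho^3\le\epsilon r$.

The $w_j$ lie on a path of length at most $r$, hence in a ball of radius $r/2$. Their mean minimizes the mean squared distance, so Taylor expansion about $\bar w$ gives
$$\|\bar g-\nabla f(\bar w)\|\le\frac{L}{2\ell}\sum_j\|w_j-\bar w\|^2\le\frac{Lr^2}8\le\frac\epsilon8 .$$
The total change of $f$ is therefore at most $(-\frac78+\frac12+\frac1{24})\epsilon r=-\epsilon r/3$. ∎

Define
$$\bar L=\max\Big\{M_0,\ L,\ \frac{(88\gamma^2\delta)^2}{\ell^4\epsilon}\Big\}. \tag{4.1}$$

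**Lemma 4.2.** *Let Assumptions 2.1 and 2.3 hold. Conditionally on the past, an iteration with $M\ge\bar L$ is successful or terminates the algorithm with probability at least $2/3$.*

*Proof.* By (4.1), $\delta\le C$. Let $H=\nabla^2f(x_k)$. By Assumption 2.3 and Lemma 3.1, with probability at least $0.9\cdot0.75>2/3$ the selected matrix satisfies $\operatorname{rk}_{\lambda/8}(H-B)\le q-1$. Assume that it does.

Consider a trial step made after $j\le q/4-1$ accepted steps of this iteration. The mean distance from $x_k$ along the segment $[x+a/2,\,x+s/2]$ is at most $j\rho+(\|a\|+\|s\|)/4\le q\rho/4$. Since $Mq\rho=\lambda$,
$$\|g-g_0-Hd\|\le\tfrac\lambda4\|d\| .$$
A rejection therefore implies $\|(H-B)d\|>\frac\lambda4\|d\|$.

Put $t_i=\lambda/8+12\eta i$, so that $t_i\le\lambda/4$ for $i\le q$. By Lemma 3.2 and induction, $\operatorname{rk}_{t_i}(H-B)\le q-1-i$ after $i$ repairs. After $q-1$ repairs we would have $\|H-B\|\le\lambda/4$, so a $q$th rejection cannot occur. Unless the algorithm terminates, it completes all $\ell^2/4$ cycles, and Lemma 4.1 shows that the iteration is successful. ∎

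**Theorem 4.3.** *Let Assumptions 2.1 and 2.3 hold. Algorithm 3.3 terminates almost surely at an $\epsilon$-critical point, and its expected number of iterations is at most*
$$\mathcal I=\frac{200\,\Delta\sqrt{\bar L}}{\ell^2\epsilon^{3/2}}+\log_2\frac{\bar L}{M_0}+3 .$$
*In expectation it makes at most $7\ell^3\mathcal I$ evaluations and draws at most $\mathcal I$ lists.*

*Proof.* By Step 3, at most $12\Delta\sqrt M\ell^{-2}\epsilon^{-3/2}$ successful iterations use a given $M$. By Step 4, at most $24\Delta\sqrt M\ell^{-2}\epsilon^{-3/2}+1$ iterations use it in all.

Fix a value $M\ge\bar L$. Let $Z$ be the number of unsuccessful iterations minus the number of successful ones performed so far with this value, counting termination as a success. By Lemma 4.2, $2^Z$ is a nonnegative supermartingale starting at $1$. It reaches $2$ with probability at most $1/2$, and this is the event that $M$ is doubled.

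Let $i_*$ be the first index with $2^{i_*}M_0\ge\bar L$. Then $2^{i_*}M_0\le2\bar L$, and the value $2^{i_*+j}M_0$ is reached with probability at most $2^{-j}$. The expected number of iterations is thus at most
$$i_*+2+\frac{24\Delta\sqrt{2\bar L}}{\ell^2\epsilon^{3/2}}\Big(\sum_{j\ge0}2^{-j/2}+\sum_{j\ge1}2^{-j/2}\Big)\le\mathcal I .$$
The remaining claims follow from (3.3). ∎

**Corollary 4.4.** *Fix $\alpha,c>0$ and $\vartheta>1/2$. Let $\epsilon\le1$, and let Assumptions 2.1 and 2.2 hold with $\delta=\alpha\epsilon^\vartheta$ and $p=\epsilon^c$. Take $m=\lceil3/p\rceil$ and a fixed even $\ell$ with $\ell^6\ge2c/(\vartheta-1/2)$. Then Algorithm 3.3 makes $O(\epsilon^{-3/2})$ evaluations in expectation.*

*Proof.* We have $\gamma^2\le(32\epsilon^{-c})^{2/\ell^6}\le2\epsilon^{1/2-\vartheta}$. Hence $\bar L\le\max\{M_0,L,(44\alpha)^2\}$, which does not depend on $\epsilon$. ∎

The accuracy can also be tightened progressively, in the spirit of [5]. Run the algorithm with tolerances $\epsilon_j=2^{-j}$ until $\epsilon_j\le\epsilon$, starting each run from the last $x_k$. Run $j$ needs only accuracy $\alpha\epsilon_j^\vartheta$ with probability $\epsilon_j^c$, and the costs $O(\epsilon_j^{-3/2})$ sum to $O(\epsilon^{-3/2})$.

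If $p=1$, one may take $m=1$. The method and its bound are then deterministic, and $\delta=O(\sqrt\epsilon)$ suffices.

## 5. Sharpness of the complexity bound

Let $\mathcal N$ be the least $N$ for which some randomized algorithm evaluates an $\epsilon$-critical point with probability at least $1/2$, using at most $N$ evaluations and $N_H$ estimates. The algorithm knows $\Delta,L,\delta,p,\epsilon$. It must work in every dimension, for every function and source of estimates satisfying Assumptions 2.1 and 2.2.

The hard function forces the algorithm to solve many linear systems in sequence. Each system needs order $\ell$ evaluations. Groups of $\ell^2$ systems share a matrix of size $O(\ell^3)$, which is small enough for a blind guess to be accurate with probability $p$. Lemmas 5.1 and 5.2 adapt the Wishart construction of Wu et al. [25]. Auxiliary symbols in this section are local to it.

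### 5.1. A hard linear system

Fix an integer $\ell\ge10^5$ and set
$$\theta=10^{-5},\qquad\varrho=10^8,\qquad\tau=\lfloor\theta\ell\rfloor,\qquad\bar a=10^5\ell^2 .$$
Chebyshev iteration provides a polynomial $\chi$ with $|\chi(x)-1/x|\le1/\varrho$ on $[1,\bar a]$ and degree at most $\kappa_1\ell$, where $\kappa_1$ is absolute. Define a polynomial $\varphi$ of degree $\tau$ by
$$\varphi(9\sin^2x)=\frac{\sin((2\tau+1)x)}{(2\tau+1)\sin x}.$$
It satisfies $\varphi(0)=1$, and on $[0,9]$ we have $|\varphi(x)|\le1$ and $\sqrt x\,|\varphi(x)|\le3/(\theta\ell)$.

Set $h=\lceil(\kappa_1+1)/\theta\rceil\,\ell^2$ and $D=h\ell$. Let $W=XX^T$, where $X\in\mathbb R^{D\times(D-h)}$ has independent $N(0,1/D)$ entries. Let $\Pi$ be the projector onto $\ker W$, which has dimension $h$.

**Lemma 5.1** (compare [6] and [25, Lemma 5.2])**.** *Suppose that a randomized procedure adaptively computes at most $Q\le D/2$ products $Wv$. If $P$ projects onto the span of the vectors $v$, then $\mathbb E\operatorname{tr}(P\Pi)\le2hQ/D$.*

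*Proof.* We may assume that there are exactly $Q$ vectors $v_i$ and that they are orthonormal. At step $i$ reveal $X^Tv_i$ and $Xt_i$, where $t_i$ is obtained from $X^Tv_i$ by Gram–Schmidt orthonormalization against $t_1,\dots,t_{i-1}$. The revealed data determine $Wv_i$.

Let $V=\operatorname{span}(v_1,\dots,v_i)$. By induction and rotational invariance, the block of $X$ from $\{t_1,\dots,t_i\}^\perp$ to $V^\perp$ has, conditionally on these data, independent $N(0,1/D)$ entries. Its left kernel $\mathcal K$ is thus a uniformly distributed $h$-dimensional subspace of $V^\perp$.

Since $X^TV\subset\operatorname{span}(t_1,\dots,t_i)$, the projection of $\ker W$ onto $V^\perp$ lies in $\mathcal K$. As $v_{i+1}\in V^\perp$, the norm $\|\Pi v_{i+1}\|$ is at most the norm of the projection of $v_{i+1}$ onto $\mathcal K$. Hence $\mathbb E\|\Pi v_{i+1}\|^2\le h/(D-i)\le2h/D$. Summing over $i$ completes the proof. ∎

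Let $A=I+10^4\ell^2W$, and draw $g\sim N(0,400I/h)$ independently of $W$. Define the *task* $(w,b)$ by
$$w=\begin{cases}\varphi(W)g&\text{if }\|\varphi(W)g\|\le\varrho,\\0&\text{otherwise,}\end{cases}\qquad b=\chi(A)w .$$
Whenever $\|W\|\le9$,
$$I\preceq A\preceq\bar aI,\qquad\|w\|\le\varrho,\qquad\|b-A^{-1}w\|\le1 . \tag{5.1}$$

**Lemma 5.2.** *Suppose that a procedure computes at most $\theta D$ products with $W$, then receives $g$, and then computes at most $2\tau$ further products $Wy$. Conditionally on $\|W\|\le9$, the probability that one of these last vectors satisfies $\|y-b\|<3$ is at most $1/20$.*

*Proof.* We work under the unconditioned law and put $u=\Pi g$. The mean of an inverse Wishart matrix gives, for the pseudoinverse $W^+$,
$$\mathbb E\,g^TW^+g=\frac{400}h\cdot\frac{D(D-h)}{h-1}\le400\ell^2 .$$
By Markov's inequality, (G1) and (G2), outside an event of probability $0.011$ we have
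$$g^TW^+g\le(200\ell)^2,\qquad10\le\|u\|\le60 . \tag{5.2}$$
Suppose that (5.2) holds and $\|W\|\le9$. For any function $\phi$ with $\phi(0)=1$,
$$\|\phi(W)g-u\|\le200\ell\sup_{0<x\le9}\sqrt x\,|\phi(x)| .$$
Taking $\phi=\varphi$ gives $\|\varphi(W)g\|\le60+600/\theta\le\varrho$, so $w=\varphi(W)g$. Taking $\phi(x)=\varphi(x)/(1+10^4\ell^2x)$ gives $\|A^{-1}w-u\|\le1$. Thus $\|y-b\|<3$ implies $\|y-u\|\le5$. This in turn implies the event $\mathcal H$ that the projection of $u$ onto the span of the second-phase vectors has norm at least $5$.

To bound $\Pr(\mathcal H)$, run the first phase once and the second phase $h$ times from the same state, with independent copies $g_1,\dots,g_h$ of $g$. This uses at most $\theta D+2\tau h\le3\theta D$ products. Let $P$ project onto the span of all the vectors used, and let $U=\Pi[g_1,\dots,g_h]$.

By (G3), $\|U\|\le60$ except with probability $e^{-h/2}$. In that case, the number of copies in which $\mathcal H$ occurs is at most
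$$\|P\Pi U\|_F^2/25\le144\operatorname{tr}(P\Pi).$$
Lemma 5.1 now gives $\Pr(\mathcal H)\le e^{-h/2}+864\theta\le0.01$. Finally, $\Pr(\|W\|\le9)\ge1/2$ by (G3), so the conditional probability in the statement is at most $2(0.011+0.01)<1/20$. ∎

### 5.2. The objective function

Let $K=\ell^2$ and $J=EK$, where $E\ge1$ is the number of *stages*. Draw independent matrices $W_1,\dots,W_E$, each conditioned on $\|W_e\|\le9$, and form $A_1,\dots,A_E$. For $j\le J$, form the task $(w_j,b_j)$ from $W_{e(j)}$, $e(j)=\lceil j/K\rceil$, and a fresh Gaussian vector.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix a smooth $\Phi$ with $\Phi(0)=0$ whose derivative has compact support, takes values in $[0,1]$, and equals $1$ on $[-2\varrho^2,2\varrho^2]$. Define
$$\beta(v)=1-\psi(\|v\|^2/4),\qquad\iota=\frac1{1+6\sup\|\nabla\beta\|},\qquad\Gamma(t,y)=\psi(t/K)\,\beta\big(y/(\varrho K)\big).$$
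Thus $\beta(v)=1$ for $\|v\|\le2$ and $\beta(v)=0$ for $\|v\|\ge\sqrt8$. For $z\in\mathbb R^J$ let
$$\alpha_j(z)=\psi(z_{j-1}/4)\Big(1-\psi\Big(4\sum_{i\ge j}\psi(z_i/2)\Big)\Big),$$
with the first factor omitted when $j=1$. For $t\in\mathbb R^E$ and $y=(y_1,\dots,y_E)\in(\mathbb R^D)^E$ let
$$\Lambda(z,t,y)=\sum_{j=1}^J\alpha_j(z)\Big[\Phi(w_j^Ty_{e(j)})+3\Phi(t_{e(j)})+3\iota\,\beta(y_{e(j)}-b_j)\,\Phi(z_j)\Big].$$

The $\alpha_j$ have disjoint supports. The inner sum in $\alpha_j$ has diagonal, bounded second and third derivatives. Its gradient is bounded on the support of $\alpha_j$, because the sum is at most $1/2$ there and $(\psi')^2\le2\psi\sup|\psi''|$. Hence $\Lambda$ and its first three derivatives are bounded by absolute constants.

Take an absolute $S\ge3+\sup\|\nabla\Lambda\|$. For $c\ge1$ define $\Theta_c$ by $\Theta_c(0)=0$ and $\Theta_c'(x)=S\psi(|x|)(1-\psi(x/c))$. Set
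$$\tilde F=\sum_{e=1}^E\Big[\frac{\bar a}2\|y_e\|^2-\frac12\Gamma(t_e,y_e)\,y_e^T(\bar aI-A_e)y_e-\Theta_{2K}(t_e)\Big]-\sum_{j=1}^J\Theta_8(z_j)-\Lambda .$$

We finally hide the coordinates $(z,t)$. Let $\Xi\in\mathbb R^{n_0\times(J+E)}$ be a uniformly random matrix with orthonormal columns, and put
$$F(\zeta,y)=\tilde F(z,t,y)+\frac{\iota}{16K}\|\zeta\|^2,\qquad(z,t)=\beta(\zeta/R)\,\Xi^T\zeta .$$

**Lemma 5.3.** *There is an absolute $\kappa_0\ge1/\iota$ such that, for $R$ large enough in terms of $\ell$ and $E$:*

*i) $\nabla^2F$ is $\kappa_0$-Lipschitz and $F(0)-\inf F\le\kappa_0J$;*

*ii) $\|\nabla F(\zeta,y)\|\le\iota$ implies $z_J>8$.*

*Proof.* i) On the support of $\Gamma$ we have $\|y_e\|\le3\varrho K$. There the $i$th derivative of $y_e^T(\bar aI-A_e)y_e$ is $O(K^{3-i})$, and that of $\Gamma$ is $O(K^{-i})$. Different stages use different variables, so $\|\nabla^3\tilde F\|=O(1)$.

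The derivatives $\nabla_{(z,t)}\tilde F$ and $\nabla^2\tilde F$ are bounded in terms of $\ell$ and $E$. The $i$th derivative of $\zeta\mapsto\beta(\zeta/R)\zeta$ is $O(R^{1-i})$. For large $R$, the chain rule gives $\|\nabla^3F\|=O(1)$.

The first two terms of each stage have a nonnegative sum, $\Theta_c\le2cS$, and $F(0)=0$. This proves the bound on the gap.

ii) Suppose that $\|\nabla F\|\le\iota$. The last term of $F$ bounds $\|\zeta\|$ independently of $R$. For large $R$ we therefore have $(z,t)=\Xi^T\zeta$ near the point, and
$$z_i\le8\ \Rightarrow\ \partial_{z_i}\tilde F\ge-2\iota,\qquad\quad t_e\le2K\ \Rightarrow\ \partial_{t_e}\tilde F\ge-2\iota . \tag{5.3}$$
If $|z_i|\ge2$ and $z_i\le8$, then $\partial_{z_i}\tilde F\le-3$ by the choice of $S$. So every $z_i$ lies in $(-2,2)\cup(8,\infty)$.

Assume that $z_J\le8$. Let $j$ be the least index with $z_j,\dots,z_J\in(-2,2)$, and let $e=e(j)$. Near the point, $\alpha_j=1$ and all other $\alpha_i$ vanish. If $t_e\le2K$, then
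$$\partial_{t_e}\tilde F\le-\Theta_{2K}'(t_e)-3\Phi'(t_e)\le-3,$$
against (5.3). Hence $t_e>2K$.

Since $\Gamma$ is nonincreasing in $\|y_e\|$, the $y_e$-gradient of the stage term has inner product at least $\|y_e\|^2$ with $y_e$. The term of $\Lambda$ containing $b_j$ has $y_e$-gradient of norm at most $6\iota\sup\|\nabla\beta\|=1-\iota$. It follows that $\|y_e\|\le\varrho+1$. Consequently $\Gamma=1$ near the point and $\Phi'(w_j^Ty_e)=1$, so that $\|A_ey_e-w_j\|\le1$.

By (5.1), $\|y_e-b_j\|\le2$. Then $\partial_{z_j}\tilde F\le-3\iota$, which contradicts (5.3). ∎

### 5.3. The lower bound

**Theorem 5.4.** *Let $1\le\bar\ell\le\sqrt T$, and suppose that (a) $\bar\ell\le\ell_*$ or (b) $\bar\ell^2\le T/(pN_H)$. Then $\mathcal N\ge\kappa T\bar\ell$ for an absolute $\kappa>0$.*

*Proof.* Let $\ell=\lfloor c\bar\ell\rfloor$ with $c>0$ a small absolute constant. By [7, Theorem 2], a randomized algorithm with access to all derivatives needs $\Omega(T)$ evaluations to succeed with probability $1/2$. This settles the case $\ell<10^5$.

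Otherwise take $E=\lfloor T/(\kappa_0^2\ell^2)\rfloor$, which is at least $T/(2\kappa_0^2\ell^2)$ for small $c$. Let $x_0=0$ and
$$f(x)=\frac{\epsilon}{\iota\nu}F(\nu x),\qquad\nu=\sqrt{\frac{\iota L}{\kappa_0\epsilon}}.$$
By Lemma 5.3, $f$ satisfies Assumption 2.1, and its $\epsilon$-critical points have $z_J>8$. A Hessian error of $\omega$ for $F$ becomes an error of at most $\delta$ for $f$. We may thus work with $F$.

*The estimates.* At a given point, let $e$ be the last stage with $\Gamma(t_e,y_e)\ne0$. The estimate is $\nabla^2F$ with $\Gamma(t_e,y_e)(\tilde A-A_e)$ added to its $(y_e,y_e)$ block, where $\tilde A$ is drawn afresh at each request. If there is no such stage, the estimate is exact.

In case (a), $\tilde A$ is uniform on a fixed $\omega$-net of the symmetric matrices of norm at most $\bar a$. One point suffices if $\omega\ge\bar a$. Otherwise, for small $c$, the volume bound gives a net of size at most
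$$(3\bar a/\omega)^{D^2}\le(\ell_*^2/\omega)^{\ell_*^6}=1/p .$$
The equality holds by (1.2), because $\ell_*>1$.

In case (b), a coin with probability $p$ of heads is tossed. We take $\tilde A=A_e$ on heads and $\tilde A=0$ on tails. Assumption 2.2 holds in both cases.

*An ideal run.* We couple the true run with a run in which the tasks become *current* in the order $1,\dots,J$. While task $j$ of stage $e$ is current, call the coordinates $z_j,\dots,z_J,t_{e+1},\dots,t_E$ *hidden*. An evaluation is a *hit* if $\|y_e-b_j\|<3$.

The evaluation, and all estimates at that point, are answered from a truncation of $F$. In the truncation, the summands $i>j$ of $\Lambda$ are dropped and the hidden coordinates are replaced by zero, except that $z_j$ is kept at a hit.

The task ends after a hit or after $\tau$ evaluations, whichever comes first. In case (b), a head ends all remaining tasks of the current stage; we call these tasks *lost*. The ideal run stops when task $J$ ends.

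If all hidden coordinates of an evaluated point lie in $(-1,1)$, the truncation agrees with $F$ near that point. Given the history of the ideal run, each hidden column of $\Xi$ is uniform on a sphere in a subspace of dimension at least $n_0-J-E$. Also $\|\beta(\zeta/R)\zeta\|\le3R$. By Chebyshev's inequality, the probability that some hidden coordinate leaves $(-1,1)$ in $N$ evaluations is at most
$$\frac{9R^2N(J+E)}{n_0-J-E}.$$
We choose $n_0$ so that this is at most $1/10$. Outside this event the two runs coincide.

*Few tasks are hit.* Fix a task $j$ of stage $e$, and regard everything except $W_e$ and the Gaussian vector of task $j$ as private randomness. The ideal run does not involve $W_e$ before stage $e$.

During stage $e$, as long as no head occurs, the answers at a point depend on $W_e$ only through the task vectors and the single product $A_ey_e$. Indeed, the only other occurrence of $A_e$ is the term $\Gamma A_e$ of the Hessian, and the estimate replaces it by $\Gamma\tilde A$.

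The earlier tasks of the stage, including their vectors $w_i$ and $b_i$, can therefore be simulated with at most $K(2\tau+\kappa_1\ell)\le\theta D$ products. Task $j$ can be simulated up to its first hit with $\tau$ products for $w_j$ and at most $\tau$ for the evaluations. For this, answer every evaluation as if it were not a hit; such answers do not involve $b_j$. The simulation stops if a head occurs in stage $e$. By Lemma 5.2, task $j$ is hit with probability at most $1/20$.

*Counting.* In case (b), the expected number of lost tasks is at most
$$KpN_H\le KT/\bar\ell^2\le2c^2\kappa_0^2J\le J/20 .$$
In both cases, Markov's inequality shows that with probability at least $4/5$ at most $J/2$ tasks are hit or lost. Every other task takes $\tau$ evaluations to end.

Suppose that $N<\tau J/2$. Then, with probability at least $4/5-1/10>1/2$, task $J$ does not end and every evaluated point has $|z_J|<1$. No such point is $\epsilon$-critical. This probability is an average over $F$, so the algorithm fails with probability above $1/2$ on some fixed instance. Hence $\mathcal N\ge\tau J/2=\Omega(T\bar\ell)$. ∎

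**Theorem 5.5.** *If $T\ge\ell_*^2$ and $pN_H\ge224$, then, with absolute constants,*
$$\mathcal N=\Theta\Big(T\Big(\ell_*+\sqrt{T/(pN_H)}\Big)\Big).$$

*Proof.* The lower bound is Theorem 5.4 with $\bar\ell=\max\{\ell_*,\sqrt{T/(pN_H)}\}$.

For the upper bound, run Algorithm 3.3 with $M_0=L$, $m=\lceil3/p\rceil\le4/p$, and the least even $\ell\ge2\ell_*+400\sqrt{T/(pN_H)}$. Then
$$\gamma^2\omega\le2p^{-1/\ell_*^6}\omega\le2\ell_*^2\le\ell^2/2 .$$
So $\bar L\le44^2L$ and $\mathcal I\le8800\,T/\ell^2+14$. By Markov's inequality, the algorithm terminates within $2\mathcal I$ iterations with probability at least $1/2$. These iterations draw at most $8\mathcal I/p\le N_H$ estimates. They make at most $14\ell^3\mathcal I$ evaluations, which is $O(\ell T)$ because $\ell^2=O(T)$. ∎

The two consequences stated in Section 1 follow from (1.2). If $\omega=1$, then $\ell_*^6\log\ell_*^2=\log(1/p)$, which gives the factor $(\log(1/p)/\log\log(1/p))^{1/6}$.

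If $\delta=\alpha\epsilon^\vartheta$ with $\vartheta>1/2$, then $\ell_*$ stays bounded as $\epsilon\to0$ exactly when $\log(1/p)=O(\log(1/\epsilon))$. Theorem 5.4 gives $\mathcal N\ge\kappa T\min\{\ell_*,\sqrt T\}$ for every $N_H$. So the polynomial bound on $1/p$ in Corollary 4.4 cannot be relaxed.

## 6. Finite sum minimization

Let $f=\frac1N\sum_{i=1}^N\phi_i$, with exact function values and gradients as in [5, §6]. We allow most of the sampled Hessians to be corrupted.

**Assumption 6.1.** For all $i$ and $x$, $\|\nabla^2\phi_i(x)\|\le\kappa_\phi$. Each sample drawn at $x$ is genuine with probability $\pi\in(0,1]$, independently. A genuine sample is $\nabla^2\phi_i(x)$ for an independent uniform index $i$. The other samples are arbitrary symmetric matrices, which may depend on the genuine ones.

A batch average is free of corruption only with exponentially small probability. Theorem 4.3 is still informative in this regime.

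**Theorem 6.1.** *Let Assumptions 2.1 and 6.1 hold, and let $\ell$ be even with*
$$\ell^{10}\ge\frac{11\kappa_\phi^2\log(40n)\log(3e/\pi)}{L\epsilon},\qquad\ell^2\le\min\Big\{T,\frac{\kappa_\phi}{\sqrt{L\epsilon}}\Big\}.$$
*Then an $\epsilon$-critical point can be found with $O(\ell T)$ evaluations and $O\big(T\kappa_\phi^2\log(40n)/(\pi\ell^6L\epsilon)\big)$ Hessian samples in expectation.*

*Proof.* Put $\delta=\ell^2\sqrt{L\epsilon}\le\kappa_\phi$ and $b=\lceil10\kappa_\phi^2\log(40n)/\delta^2\rceil$. To form a list, draw $\lceil2b/\pi\rceil$ samples and take the averages of all subsets of size $b$.

By the Chernoff bound, fewer than $b$ samples are genuine with probability at most $e^{-b/4}\le0.05$. By the matrix Bernstein inequality, used as in [5, §6], the average of $b$ genuine samples has error above $\delta$ with probability at most
$$2n\exp\Big(-\frac{b\delta^2}{8\kappa_\phi^2+4\kappa_\phi\delta/3}\Big)\le0.05 .$$
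Applying this to the first $b$ genuine samples shows that Assumption 2.3 holds.

Moreover, $\log m\le b\log(3e/\pi)\le\ell^6$, so $\gamma\le3$. With $M_0=L$ we have $\bar L=O(L)$, and Theorem 4.3 gives $\mathcal I=O(T/\ell^2)$. Both bounds follow. ∎

For fixed $\Delta,L,\kappa_\phi,\pi$ and small $\epsilon$, the smallest admissible $\ell$ gives $O(\epsilon^{-8/5}\log^{1/10}(40n))$ evaluations. Discarding the Hessians leaves the dimension-free first-order rate $\epsilon^{-7/4}$, which is optimal for gradient methods [27, 28]. Sampled Hessians thus improve the exponent even when any fixed fraction of them, less than one, is adversarial. The lists here are exponentially large, so this result concerns oracle calls and not running time.

## 7. Related work

Bellavia, Gurioli and Morini [5] assume bounded estimates that all meet a dynamic accuracy requirement. Cartis and Scheinberg [9], Bellavia and Gurioli [4], and Scheinberg and Xie [21] analyze ARC with random models that are accurate with probability above $1/2$. Gratton et al. [14] and Scheinberg and Xie [22] allow smaller probabilities in trust-region or line-search methods. These five papers also allow inexact gradients, which we do not. Their methods spend an evaluation on each model, so they need about $1/p$ evaluations just to meet one accurate model.

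Doikov, Chayti and Jaggi [12] analyzed the reuse of one Hessian over many steps. Adil et al. [1] obtained, up to logarithmic factors, the upper bound in (1.3) for $p=1$. Chen et al. [10] removed the logarithms for exact Hessians, and Wu et al. [25] proved the matching randomized lower bound. Mokhtari and Patitucci [18] study curvature reuse in gradient-only methods.

The cycle of Lemma 4.1 is a variant of the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [11], in the optimistic form of Jiang, Mokhtari and Patitucci [15]. Its acceptance test is a relative error condition in the style of Solodov and Svaiter [23]. We claim no novelty for the resulting rate with reliable Hessians.

Amsel et al. [2] showed that about $\sqrt{\log m}$ matrix-vector products suffice to approximate a matrix from a family of size $m$ in the Frobenius norm. Their result motivated Lemma 3.1. Applying it to estimates that are accurate in the spectral norm would lose a factor $\sqrt n$. Our score is a minimum distance rule in the sense of Yatracos [26]. The repair combines Lanczos steps [16] with Powell's symmetric Broyden update [20]; see also [13].

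In Section 5, the following ideas come from Wu et al. [25]: a rectangular Wishart matrix shared by sequential tasks, targets that are polynomials in that matrix, and repetition of the second phase. Wishart lower bounds for adaptive products go back to Braverman et al. [6]. Hidden random coordinates follow [7, 17], and the switches $\alpha_j$ follow Arjevani et al. [3]. What we add is an embedding in which the only unknown part of the Hessian is one small matrix. It can then be guessed with probability $p$ without revealing anything.

## 8. Conclusions and perspectives

The optimal evaluation bound of [5] does not require Hessian estimates that are usually accurate. An inverse polynomial success probability suffices, and Theorem 5.5 gives the exact order of the loss below that threshold.

The savings concern function and gradient evaluations. By Theorem 5.4, any method with $O(T)$ evaluations must still draw $\Omega(T/p)$ estimates when $T$ is large, and Algorithm 3.1 performs $O(m^2)$ eigendecompositions. We assume a globally Lipschitz Hessian, whereas [5] needs this only along the path of iterates. We treat only first-order critical points and report no numerical tests. Second-order critical points, inexact gradients and an efficient implementation of Section 6 are left open.
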